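# Rational Putinar Certificates with Linearly Many Squares and a Linear Bound for Pythagoras Numbers of Field Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the number of squares needed in certificates of strictly positive polynomials. Suppose that finitely many rational polynomials in $n$ variables generate a quadratic module that is Archimedean over $\mathbb Q$. Then every rational polynomial strictly positive on their non-negative set has a rational certificate, in the original generators, with $O(n)$ squares in each multiplier. The constant is absolute and the linear order is optimal. If one generator has a bounded non-negative set, each of the other generators needs only one square.

The result rests on a theorem about arbitrary fields: if $F/k$ has transcendence degree $n$, then the Pythagoras numbers satisfy $p(F)\le 3p(k)+4n+4$. For rational function fields over any real field $k$, this is optimal up to a constant factor. Over number fields the bound $4n+7$ is obtained, in place of the exponential bound $2^{n+1}$. No bounds on degrees are claimed.

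## 1. Introduction

Let $\mathbb K$ be a subfield of $\mathbb R$, let $X=(x_1,\dots,x_n)$, and let $G=\{g_1,\dots,g_s\}\subseteq\mathbb K[X]$ have non-negative set $\mathrm S(G)\subseteq\mathbb R^n$. A *certificate* of $f$ over $\mathbb K$ is an identity
$$f=\sigma_0+\sigma_1g_1+\dots+\sigma_sg_s$$
whose multipliers $\sigma_i$ are sums of squares in $\mathbb K[X]$. The polynomials with a certificate form the quadratic module $\operatorname{QM}(G)$. It is *Archimedean over* $\mathbb K$ if it contains $N-\|X\|^2$ for some $N\in\mathbb N$. In that case every polynomial strictly positive on $\mathrm S(G)$ has a certificate; see Putinar (1993) for $\mathbb R$ and Powers (2011) for $\mathbb Q$.

Shang et al. (2025) compute such certificates with the construction of Averkov (2013). This construction gives each generator a single square, and it reduces the problem to one polynomial $g$ with $\mathrm S(g)$ bounded. Their last step leaves a sum of squares with no bound on its number of terms. We ask how many squares a certificate really needs, in particular when its coefficients must be rational.

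Setting $g=0$ in a certificate gives a sum of squares on a hypersurface. The question is therefore tied to the *Pythagoras number* $p(F)$ of a field, the least $m$ such that every sum of squares in $F$ is a sum of $m$ squares.

**Contributions.** From now on, $\mathbb K$ is a subfield of $\mathbb R$ whose positive elements are sums of four squares in $\mathbb K$. Examples are $\mathbb Q$, the real algebraic numbers and $\mathbb R$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $G=\{g_1,\dots,g_s\}\subseteq\mathbb K[X]$, and assume that*

(i) *$\mathrm S(g_1)$ is bounded, or*

(ii) *$\operatorname{QM}(G)$ is Archimedean over $\mathbb K$.*

*Then every $f\in\mathbb K[X]$ strictly positive on $\mathrm S(G)$ has a certificate over $\mathbb K$ in which each $\sigma_i$ is a sum of at most $Cn$ squares. In case (i), each of $\sigma_2,\dots,\sigma_s$ can be taken to be a single square.*

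At least $n/2$ squares can be necessary, even on the unit ball (Proposition 7.2). The main ingredient of Theorem 1.1 holds over every field.

**Theorem 1.2.** *Let $F/k$ be a field extension of finite transcendence degree $n$. Then*
$$p(F)\le 3p(k)+4n+4 .$$
*If $k$ is a number field or $k=\mathbb K$, then $p(F)\le 4n+7$.*

Cassels (1964) gives a matching lower bound. Thus, for every real field $k$,
$$p(k)+n\ \le\ p\big(k(x_1,\dots,x_n)\big)\ \le\ 3p(k)+4n+4 .$$
In particular, Hilbert's 17th problem over $\mathbb Q$ can be solved with $4n+7$ squares.

Section 3 eliminates one variable at the cost of two squares. Section 4 deduces Theorem 1.2. Sections 5 and 6 control and then remove the denominators, and Section 7 assembles the certificates.

**Related work.** For a real closed field $k$, Pfister (1967) proved $p(F)\le2^n$. Over $\mathbb Q$, Pourchet (1971) proved $p(\mathbb Q(x))=5$, and Koprowski et al. (2023) made this algorithmic. Benoist (2025) extended the bound $5$ to all fields of transcendence degree one over $\mathbb Q$.

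In transcendence degree $n\ge2$ over $\mathbb Q$, the best published bound known to us is $2^{n+1}$ (Colliot-Thélène and Jannsen, 1991; Jannsen, 2016). It depends on the Milnor conjecture and on Kato's local-global principle. Theorem 1.2 improves it for $n\ge4$ and uses neither. For a general field $k$, the classical bound is $p(F)\le[F:k]\,p(k)$ for finite extensions. Whether $p(k(x))$ is finite whenever $p(k)$ is finite is a classical question (Lam, 2005).

For rings, Choi et al. (1982) showed that sums of squares in $\mathbb R[x_1,x_2]$ can need arbitrarily many terms. So one cannot in general shorten the multipliers of a given certificate one at a time. Mahé (1990) gave bounds, exponential in the dimension, on the number of squares representing $-1$ in an affine $\mathbb R$-algebra without real points. For the degrees of certificates, which are not studied here, see Taveira Blomenhofer et al. (2026). Borrowed techniques are credited where they are used.

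## 2. Preliminaries

Rings are commutative. We write $D_m(A)$ for the set of sums of $m$ squares in a ring $A$, and $a\cdot b=\sum a_jb_j$ for vectors over $A$. The bar on $A[i]=A[T]/(T^2+1)$ sends $i$ to $-i$. All constants implied by $O(\cdot)$ are absolute.

### 2.1. Sums of squares

In every ring, $D_2D_{2j}\subseteq D_{2j}$. We use two results of Pfister (1965) for a field of characteristic zero; see also Lam (2005).

**(P1)** $D_rD_l\subseteq D_{r+l-1}$.

**(P2)** If $s$ is least with $-1\in D_s$, then the sum of $2s$ squares is a hyperbolic form. Hence the sum of $N$ squares has a totally isotropic subspace of dimension at least $(N-s)/2$.

### 2.2. Averkov's lemma

**Lemma 2.1** (Averkov, 2013; see Shang et al., 2025, for the parameters). *If $f>0$ on $\mathrm S(G)$ and $B\subseteq\mathbb R^n$ is compact, then $f-\sum q_i^2g_i>0$ on $B$, where $q_i=\big((g_i-\gamma)/(\gamma+\epsilon)\big)^N$ for suitable positive rationals $\gamma,\epsilon$ and $N\in\mathbb N$.*

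**Lemma 2.2.** *If $\psi\in\mathbb Q[T]$ is positive on $[-1,1]$, then $\psi=\sigma+T^{2k}(1-T^2)$ for some $k$ and some $\sigma\in D_5(\mathbb Q[T])$.*

*Proof.* The polynomial $T^{2k}(T^2-1)$ tends to zero uniformly on $[-1,1]$ and is non-negative elsewhere. Outside any fixed neighbourhood of $[-1,1]$, it dominates $\psi$ for large $k$. So $\psi+T^{2k}(T^2-1)>0$ on $\mathbb R$ for large $k$, and this polynomial is a sum of five squares by Pourchet (1971). ∎

### 2.3. Real places and covering dimension

For compact Hausdorff spaces, $\dim$ denotes covering dimension. We have $\dim Y\le D$ if and only if the nowhere zero maps are dense in $C(Y,\mathbb R^{D+1})$ (Vaserstein, 1971). Dimension does not increase on closed subspaces, and it is subadditive on products. Moreover, $\dim Y\le\dim Y'$ if there is a continuous map $Y\to Y'$ with finite fibres (Engelking, 1995).

**Lemma 2.3.** *Let $Y$ be a compact Hausdorff space with $\dim Y\le D$.*

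(a) *In a real vector bundle of rank greater than $D$, a nowhere zero section over a closed subset extends to a nowhere zero section over $Y$.*

(b) *If $q\ge D+2$ and $\nu:Y\to\mathbb R^q$ is a unit vector field, then the bundle $\nu^\perp$ is trivial.*

*Proof.* (a) Cover $Y$ by finitely many closed sets over which the bundle is trivial. The sections without zeros on any one of these sets form a dense open set. So nowhere zero sections are dense. Extend the given section by Tietze's theorem and approximate the extension by a nowhere zero section. Then interpolate between the two near the closed subset.

(b) Approximate $\nu$ by a unit field $\nu'$ whose first $q-1$ coordinates have no common zero. The reflection exchanging $\nu'$ with the last basis vector varies continuously. Hence $\nu^\perp\cong\nu'^\perp$ is trivial. ∎

A *compact pair* $(B,\Omega)$ consists of a $\mathbb Q$-algebra $B$ and a nonempty set $\Omega$ of homomorphisms $B\to\mathbb R$, compact for pointwise convergence, such that every element without zeros on $\Omega$ is a unit. By the Stone–Weierstrass theorem, $B$ has dense image in $C(\Omega,\mathbb R)$.

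The *real holomorphy ring* of a real field $k$ is
$$H=\{a\in k\mid N\pm a\text{ are sums of squares for some }N\in\mathbb N\}.$$
Put $\mathcal M=\operatorname{Hom}(H,\mathbb R)$. The following facts are standard (Becker, 1982).

- $H$ is integrally closed with fraction field $k$.
- $H$ contains the coordinates of all unit vectors over $k$, and the elements $1/(1+c^2)$ and $c/(1+c^2)$ for $c\in k$.
- $(H,\mathcal M)$ is a compact pair.
- Elements of $H$ that are positive on $\mathcal M$ are sums of squares.

**Lemma 2.4.** $\dim\mathcal M\le p(k)$.

*Proof.* Let $p=p(k)<\infty$ and $a\in H^{p+1}$. Choose $b\in k^p\times\{0\}$ with $b\cdot b=a\cdot a$. The identity or a reflection takes $b$ to $a$. It takes the last basis vector to a unit vector $\nu\in H^{p+1}$ orthogonal to $a$. For every rational $\epsilon\ne0$, the vector $a+\epsilon\nu$ has no zero on $\mathcal M$. So the nowhere zero maps are dense in $C(\mathcal M,\mathbb R^{p+1})$. ∎

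For a ring $R\subseteq k$ containing $\mathbb Q$, put
$$T_j(R)=R\Big[\frac1{1+t_l^2},\ \frac{t_l}{1+t_l^2}\ :\ l\le j\Big]\subseteq k(t_1,\dots,t_j).$$
This is the coordinate ring over $R$ of a product of $j$ circles. The homomorphisms $T_j(H)\to\mathbb R$ form the space $\Omega_j=\mathcal M\times(S^1)^j$. Let $B_j$ be the localization of $T_j(H)$ at the elements without zeros on $\Omega_j$. Then $(B_j,\Omega_j)$ is a compact pair. The domain $B_j$ is integrally closed, because $T_j(H)$ is smooth over $H$.

## 3. Eliminating a variable at the cost of two squares

Both lemmas in this section are explicit instances of the projection formula for norms. In each we arrange that exactly one real factor of a norm is negative.

### 3.1. The elimination step

**Lemma 3.1.** *Let $(B,\Omega)$ be a compact pair. Let $P\in B[t]$ have degree $2m$, be positive on $\Omega\times\mathbb R$, and have leading coefficient $a$ positive on $\Omega$. Then*
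$$P=u\bar u+d\,v\bar v,$$
*where $d\in B$ is positive on $\Omega$ and $u,v\in B[i][t]$ have degree at most $m$.*

*Proof.* The case $m=0$ is trivial, so let $m\ge1$. Put $P_0=P/a$.

*Step 1.* Take indeterminates $z_1,\dots,z_{2m}$. For each $m$-element set $S\subseteq\{1,\dots,2m\}$, let
$$\theta_S=-i\Big(\sum_{j\in S}z_j-\sum_{j\notin S}z_j\Big),$$
and put
$$\Phi(T)=\prod_S\big((T-\theta_S)^2-a\big).$$
Replacing $i$ by $-i$ exchanges $\theta_S$ and $\theta_{S^c}$. Thus $\Phi$ is free of $i$ and symmetric in the $z_j$. Substitute the signed coefficients of $P_0$ for the elementary symmetric functions. This gives $\Phi\in B[T]$.

The partial product over the sets $S\ni1$ is symmetric in $z_2,\dots,z_{2m}$. It is therefore a polynomial in $z_1$ and the elementary symmetric functions, and its product with its conjugate is $\Phi$. Substitute $t$ for $z_1$. For each $c\in B$ we obtain $\alpha\in B[i][t]$ with
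$$\alpha\bar\alpha\equiv\Phi(c)\pmod{P_0}.\tag{1}$$
Similarly, $\Phi_0(T)=\prod_S(T-\theta_S)$ lies in $B[T]$. Hence there are $\beta,\gamma\in B$ with
$$\Phi(c)=\Phi_0(c-\sqrt a)\,\Phi_0(c+\sqrt a)=\beta^2-a\gamma^2.\tag{2}$$

*Step 2.* At a point of $\Omega$, exactly $m$ roots of $P_0$ lie in the upper half-plane. Let $S_0$ index them. The roots of $\Phi$ are the numbers $\theta_S\pm\sqrt a$. Among them, $\theta_{S_0}+\sqrt a$ is real and simple, and its real part is strictly the largest.

The largest and second largest real parts of the roots are continuous on $\Omega$. Choose $c\in B$ strictly between these two functions. Then $d=-\Phi(c)$ is positive on $\Omega$.

*Step 3.* Consider the $B$-linear map
$$(u,v)\mapsto u-\alpha v\bmod P_0$$
on pairs in $B[i][t]$ of degree less than $m$. Its source and its target $B[i][t]/(P_0)$ are both free of rank $4m$.

Specialize at a point of $\Omega$, and let $(u,v)$ lie in the kernel. By (1), $P_0$ divides $u\bar u+dv\bar v$. This polynomial has degree less than $2m$, so it is zero, and $d>0$ gives $u=v=0$. Thus the determinant has no zero on $\Omega$, and the map is invertible over $B$.

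We can therefore solve $u\equiv\alpha v \pmod{P_0}$ with $u$ monic of degree $m$ and $\deg v<m$. Then $u\bar u+dv\bar v$ is monic of degree $2m$ and divisible by $P_0$. So it equals $P_0$.

By (2), $a\gamma^2=\beta^2+d>0$ on $\Omega$. Hence $\gamma$ is a unit, and $a=x^2+dy^2$ with $x,y\in B$. The pair $(xu-dyv,\ yu+xv)$ represents $aP_0=P$. ∎

**Proposition 3.2.**

(a) *Let $k$ be real. Every element of $B_n$ that is positive on $\Omega_n$ is a sum of $2n+2\lceil p(k)/2\rceil$ squares in $k(t_1,\dots,t_n)$.*

(b) *Let $j\ge1$ and $b\in T_j(\mathbb K)$. There is a polynomial $h(\epsilon)\in1+\epsilon\,T_{j-1}(\mathbb K)[\epsilon]$ such that, for all sufficiently small rational $\epsilon$,*
$$h(\epsilon)^2(1-\epsilon^2b^2)\in D_{2j+4}(T_j(\mathbb K)).$$

*Proof.* An element of $T_j(R)$ can be written as $P(t_j)/(1+t_j^2)^m$, with $m$ even and $P\in T_{j-1}(R)[t_j]$ of degree at most $2m$. The coefficient of $t_j^{2m}$ in $P$ is the value of the element at $t_j=\infty$. Also, a polynomial of degree at most $m$ over $T_{j-1}(R)$, divided by $(1+t_j^2)^{m/2}$, lies in $T_j(R)$.

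(a) After multiplication by a square, the element lies in $T_n(H)$. Lemma 3.1 for $(B_{n-1},\Omega_{n-1})$ places it in $D_2+dD_2$, where $d\in B_{n-1}$ is positive. By induction it lies in $D_{2n}+d_0D_2$, where $d_0\in H$ is positive on $\mathcal M$. Since $d_0\in D_{p(k)}(k)$, the claim follows.

(b) Treat $\epsilon$ as an indeterminate, and let $R_j=\mathbb K+\epsilon T_j(\mathbb K)[\epsilon]$. Localize $R_{j-1}$ at the ideal of elements vanishing at $\epsilon=0$. Together with the single homomorphism $\epsilon\mapsto0$, this is a compact pair.

Let $f\in R_j$ have positive constant term. Lemma 3.1, after clearing denominators, gives $h,d\in R_{j-1}$ with $h(0)=1$, $d(0)>0$ and
$$h^2f\in D_2+dD_2\quad\text{over }T_j(\mathbb K)[\epsilon].$$
Start with $f=1-\epsilon^2b^2$ and repeat this $j$ times. We reach $h^2f\in D_{2j}+d_0D_2$, with $h\in R_{j-1}$, $h(0)=1$, $d_0\in\mathbb K[\epsilon]$ and $d_0(0)>0$. For small rational $\epsilon$, the number $d_0(\epsilon)$ is a sum of four squares. ∎

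### 3.2. A common weight for many elements

**Lemma 3.3.** *For each $m\ge1$ there is $\eta_m>0$ with the following property. Let $(B,\Omega)$ be a compact pair with $B$ contained in a field $F$. Let $\chi\in B[T]$ be monic of degree $m$, with all its roots within $\eta_m$ of $1$ at every point of $\Omega$. Then there is $d\in B$, positive on $\Omega$, such that every root of $\chi$ in $F$ has the form $x^2+dy^2$ with $x,y\in F$.*

*Proof.* The expression
$$d=-\prod_{\varepsilon\in\{\pm1\}^m}\Big(m-1-\sum_j\varepsilon_j\sqrt{z_j}\Big)$$
is a symmetric polynomial in $z_1,\dots,z_m$ with integer coefficients. At $z=(1,\dots,1)$, one factor equals $-1$ and all the others are positive. For $\eta_m$ small, substituting the coefficients of $\chi$ therefore gives $d\in B$ positive on $\Omega$.

The partial product over $\varepsilon_1=1$ has the form $\beta+\gamma\sqrt{z_1}$, with $\beta,\gamma$ polynomials symmetric in $z_2,\dots,z_m$. So each root $u\in F$ satisfies $-d=\beta^2-u\gamma^2$ for some $\beta,\gamma\in F$. If $\gamma\ne0$, solve for $u$. If $\gamma=0$, the form $x^2+dy^2$ is hyperbolic and represents every element of $F$. ∎

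**Example 3.4.** For $m=2$ the weight is $d=2z_1+2z_2+2z_1z_2-1-z_1^2-z_2^2$, which equals $3$ at $(1,1)$. It satisfies
$$4z_1=(1+z_1-z_2)^2+d,\qquad 4z_2=(1-z_1+z_2)^2+d .$$

## 4. Extending the bound to arbitrary field extensions

Let $k$ be real with $p(k)<\infty$, and put $\delta=\dim\mathcal M$. We shall rewrite any sum of squares as $\sum_{j\le r}u_js_j^2$, where $r=\delta+n+2$ and all conjugates of the $u_j$ are close to $1$. Lemma 3.3 then handles the $u_j$ with a single weight.

### 4.1. Choosing a transcendence basis

The choice of monomials below follows the generic projection argument of Bieri and Groves (1984).

**Lemma 4.1.** *Let $F=k(b_1,\dots,b_M)$ have transcendence degree $n$ over $k$, with $\sqrt{-1}\notin F$. There is a transcendence basis $t_1,\dots,t_n$ with the following property. For each $j$ and each maximal ideal $\mathfrak m$ of $B_n$, the element $b_j$ is a root of a polynomial over $B_n$ that has a coefficient outside $\mathfrak m$.*

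*Proof.* *Step 1.* Put $z_j=(b_j+i)/(b_j-i)\in F(i)$. For each set $J$ of $n+1$ indices, choose a nonzero polynomial relation $P_J$ over $k(i)$ among the $z_j$ with $j\in J$.

Choose for each $J$ a difference $\gamma_J$ of two distinct exponent vectors of $P_J$. The equations $\gamma_J\cdot y=0$ define a subspace of $\mathbb Q^M$. It has dimension at most $n$, since no $n+1$ coordinates are independent on it. Only finitely many subspaces arise in this way. Take an integer $n\times M$ matrix $\Lambda$ that is injective on all of them, and put $w_l=\prod_jz_j^{\Lambda_{lj}}$. We claim:

$(*)$ If $v$ is a valuation of $F(i)$ with $v(w_l)=0$ for all $l$, then each $v(z_j)$ has a positive integer multiple in $v(k^\times)$.

Otherwise there is a homomorphism $\ell$ from the value group to $\mathbb Q$ that kills $v(k^\times)$, hence also $v(k(i)^\times)$, and for which $y=(\ell v(z_j))_j$ is nonzero. In each equation $P_J(z)=0$, two terms have the same value. So $y$ lies in one of our subspaces. But $\Lambda y=0$, a contradiction.

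By $(*)$, no $z_j$ is transcendental over $k(i)(w_1,\dots,w_n)$. Hence the $w_l$ are algebraically independent. Since $w_l\bar w_l=1$, we can write $w_l=(t_l+i)/(t_l-i)$ with $t_l\in F$. These $t_l$ form a transcendence basis, and each $w_l$ is a unit of $B_n[i]$.

*Step 2.* Suppose that the conclusion fails for $b_j$ and $\mathfrak m$. Put $\kappa=B_n/\mathfrak m$. Then $B_n[b_j]/\mathfrak mB_n[b_j]$ is a polynomial ring over $\kappa$. By Chevalley's extension theorem, $F(i)$ has a valuation ring $V\supseteq B_n[b_j]$ with centre $\mathfrak m$ on $B_n$, in which the residue of $b_j$ is transcendental over $\kappa$. The residue of $z_j$ is then transcendental over $\kappa$. The residues of the $w_l$ are nonzero and algebraic over $\kappa$.

If $c\in k$ is a unit of $V$, its residue lies in $\kappa$. Indeed, $\alpha=1/(1+c^2)$ and $c\alpha$ lie in $H$, and $\alpha$ is a unit of $V$.

Compose $V$ with a valuation of its residue field that is trivial on $\kappa$ and positive on the residue of $z_j$. The resulting valuation $v$ vanishes on all $w_l$. By $(*)$, $q\,v(z_j)=v(c)$ for some $q>0$ and $c\in k^\times$. Then $c$ is a unit of $V$, so its residue lies in $\kappa$ and $v(c)=0$. This contradicts $v(z_j)>0$. ∎

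### 4.2. Reducing the number of terms

**Lemma 4.2.** *Let $Y$ be a compact Hausdorff space with $\dim Y\le r-2$, and let $q>r$ and $0<\epsilon<1/2$. Let $\Gamma$ be a continuous map from $Y$ to the real positive semidefinite $q\times q$ matrices of trace $1$ and rank at most $2$. Then there is a continuous $S:Y\to\mathbb R^{r\times q}$ with orthonormal rows and $\operatorname{tr}(S\Gamma S^{\mathsf T})\ge1-\epsilon$.*

*Proof.* Let $Y_1$ be the closed set where the second eigenvalue is at most $\epsilon$, and $Y_2$ the closed set where it is at least $\epsilon$. The top eigenspace is a line bundle on $Y_1$. The range of $\Gamma$ is a plane bundle on $Y_2$.

We construct orthonormal fields $\nu_1,\dots,\nu_{q-r}$ that are orthogonal to these two bundles. Suppose fewer than $q-r$ have been chosen. On $Y_2$, the admissible vectors form a bundle of rank at least $r-1$, which has a unit section by Lemma 2.3(a). The same lemma extends this section from $Y_1\cap Y_2$ to $Y_1$, within the admissible bundle there.

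By repeated use of Lemma 2.3(b), the orthogonal complement of the $\nu_j$ is trivial. Take an orthonormal frame of it as the rows of $S$. ∎

*Proof of Theorem 1.2.* If $k$ is not real, then $p(F)\le p(k)+1$. This is because every element is a difference of two squares, except in characteristic $2$, where $p(F)=1$. If $\sqrt{-1}\in F$, then $p(F)\le2$. We exclude these cases and the trivial case $p(k)=\infty$.

Let $f=a_1^2+\dots+a_q^2$ with all $a_j\neq0$. We may assume that $F=k(a_1,\dots,a_q)$ and that $q>r:=\delta+n+2$.

*Step 1: an invertible module.* Apply Lemma 4.1 to the elements $a_j$ and $a_j/a_l$. Write $(B,\Omega)=(B_n,\Omega_n)$, and let $\tilde B$ be the integral closure of $B$ in $F$.

Over an integrally closed local domain, if an element of the fraction field is a root of a polynomial with a unit coefficient, then the element or its inverse belongs to the domain (Kaplansky, 1974, Theorem 67). So the fractional ideal $\sum a_j\tilde B$ is locally principal, and hence invertible. Choose $e_j\in F$ with $\sum a_je_j=1$ and $a_je_l\in\tilde B$ for all $j,l$.

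Let $E$ be the finite $B$-algebra generated by the $a_je_l$. Then $I=\sum a_jE$ is an invertible $E$-module, with inverse $\sum e_jE$.

*Step 2: a compact space.* Let $W$ be the compact space of homomorphisms $\omega:E\to\mathbb C$ whose restriction to $B$ lies in $\Omega$. Let $Y$ be its quotient by complex conjugation. The map $Y\to\Omega$ has finite fibres, so $\dim Y\le\delta+n=r-2$. We need two properties of $W$.

First, every maximal ideal of $E$ is the kernel of some $\omega\in W$. Indeed, by compactness an ideal of $B$ with no common zero on $\Omega$ contains a positive sum of squares, which is a unit. So every maximal ideal of $B$ is the kernel of a point of $\Omega$. The assertion follows because $E$ is integral over $B$.

Second, every continuous $\varphi:W\to\mathbb C$ with $\varphi(\bar\omega)=\overline{\varphi(\omega)}$ is a uniform limit of elements of $E$. For a point of $\Omega$, the finite algebra $E\otimes_B\mathbb R$ realizes all such functions on the fibre. So some element of $E$ approximates $\varphi$ on that fibre, and hence over a neighbourhood of the point. Combine finitely many of these elements by a partition of unity on $\Omega$, approximated by elements of $B$.

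*Step 3: an approximate representation.* For $\omega\in W$, the matrix $(\omega(a_je_l))_{j,l}$ has rank one. Let $a(\omega)\in\mathbb C^q$ span its column space and have Hermitian norm $1$. This vector is determined up to a scalar of modulus one. Choosing it identifies $I\otimes_\omega\mathbb C$ with $\mathbb C$, and so assigns values at $\omega$ to the elements of all powers of $I$.

The matrix $\Gamma=\operatorname{Re}\big(a(\omega)a(\omega)^*\big)$ does not depend on this choice and is continuous on $Y$. Lemma 4.2 gives $S$. Put $\Pi=1-S^{\mathsf T}S$. At every point of $W$,
$$\|\Pi a\|^2\le\epsilon,\qquad a\cdot a-Sa\cdot Sa=\Pi a\cdot\Pi a .$$
Approximate $S$ by a matrix $S'$ over $E$. Put $s=S'a\in I^r$ and $\rho=f-s\cdot s\in I^2$. For a close enough approximation, $\|s(\omega)\|^2\ge1/2$ and $|\rho(\omega)|\le2\epsilon$ on $W$.

*Step 4: an exact representation.* The $s_j$ have no common zero on $W$, so their squares generate $I^2$. Choose $\tau_j\in I^{-2}$ with $\sum\tau_js_j^2=1$. The functions
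$$\varphi_j(\omega)=\rho(\omega)\,\overline{s_j(\omega)}^{\,2}\Big/\sum_l|s_l(\omega)|^4$$
are well defined and continuous on $W$, and they commute with conjugation. They satisfy $\sum\varphi_js_j^2=\rho$ and $|\varphi_j|\le4r\epsilon$. Approximate them by elements $y_j\in E$, and put
$$u_j=1+y_j+\tau_j\Big(\rho-\sum_ly_ls_l^2\Big)\in E .$$
Then $f=\sum_{j\le r}u_js_j^2$. The last term of $u_j$ tends to zero uniformly as the $y_l$ tend to the $\varphi_l$. So we can arrange that $|\omega(u_j)-1|\le5r\epsilon$ on $W$.

*Step 5: counting the squares.* Since $B$ is integrally closed, the minimal polynomial $\chi_j$ of $u_j$ over $k(t_1,\dots,t_n)$ lies in $B[T]$, and $B[u_j]\cong B[T]/(\chi_j)$. Every homomorphism $B[u_j]\to\mathbb C$ extends to $E$. Hence, at each point of $\Omega$, all roots of $\chi_j$ are within $5r\epsilon$ of $1$.

The degree of $\chi=\prod\chi_j$ is at most $r\,[F:k(t_1,\dots,t_n)]$, which does not depend on $\epsilon$. For small $\epsilon$, Lemma 3.3 therefore applies and gives
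$$f\in D_r(F)+d\,D_r(F),$$
with $d\in B$ positive on $\Omega$. By Proposition 3.2(a) and (P1),
$$p(F)\le 2r+2n+2\lceil p(k)/2\rceil-1=4n+2\delta+2\lceil p(k)/2\rceil+3 .$$
Lemma 2.4 now gives the first bound.

If $k$ is a real number field or $k=\mathbb K$, then $H=k$ and $\mathcal M$ is finite, so $\delta=0$. Also $p(k)\le4$, which for number fields is Siegel's theorem. This gives $4n+7$. ∎

## 5. Controlling the denominators

In this section, algebras are finitely generated over $\mathbb K$. Their *real points* and *complex points* are the $\mathbb K$-homomorphisms to $\mathbb R$ and to $\mathbb C$.

The next proof combines induction on dimension, as in Mahé (1990), with a general position argument of the kind used in Serre's splitting theorem. General position keeps the number of squares fixed during the induction.

**Proposition 5.1.** *If $A$ has dimension at most $n$ and no real points, then $-1\in D_{6n+9}(A)$.*

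*Proof.* Fix $N=6n+9$ and use induction on $\dim A$, starting from the zero ring. A solution of $a\cdot a=-1$ modulo a nilpotent ideal lifts after scaling by a truncated binomial series. So we may assume that $A$ is reduced.

By the Artin–Lang theorem, the residue fields at the minimal primes of $A$ are not real. By Theorem 1.2 and (P2), the sum of $N$ squares has a totally isotropic subspace of dimension $n+1$ over each of them. Clearing denominators gives an $N\times(n+1)$ matrix $J$ over $A$ with $J^{\mathsf T}J=0$. It also gives a non-zero-divisor $h$ such that $J$ has rank $n+1$ wherever $h\ne0$.

For $a\in A^N$, let $\mathfrak i(a)$ be the ideal generated by the entries of $J^{\mathsf T}a$. We claim:

$(**)$ For every $a$ and $k$ there is $c\in\mathbb K^N$ such that $\mathfrak i(a+h^kc)$ contains a power of $h$.

Indeed, consider the pairs consisting of a complex point with $h\ne0$ and a vector $c$ with $J^{\mathsf T}(a+h^kc)=0$ at that point. They form a variety of dimension at most $n+N-(n+1)<N$. So some $c\in\mathbb K^N$ occurs in no such pair, and the Nullstellensatz gives the claim.

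By induction, there is $a_0$ with $a_0\cdot a_0\equiv-1\pmod h$. By $(**)$ we may assume that $h^l\in\mathfrak i(a_0)$ for some $l$. Choose $\mu\equiv1\pmod h$ with $\mu^2a_0\cdot a_0\equiv-1\pmod{h^{l+1}}$. By $(**)$ again, choose $a=\mu a_0+h^{l+1}c$ so that $h$ is nilpotent modulo $\mathfrak i(a)$.

Since $\mu$ is a unit modulo $h^{l+1}$, we have $h^l\in\mathfrak i(a)+(h^{l+1})$. The nilpotence of $h$ then gives $h^l\in\mathfrak i(a)$. Hence $-1-a\cdot a=2z\cdot J^{\mathsf T}a$ for some $z\in A^{n+1}$. It follows that $(a+Jz)\cdot(a+Jz)=-1$. ∎

**Proposition 5.2.** *Let $A$ have dimension at most $n$, where $n\ge1$. Let $f\in A$ be bounded below by a positive constant on the real points. Then there is $e\in A$ without real zeros such that*
$$e^2f\,D_L(A)\subseteq D_{L+O(n)}(A)\quad\text{for all }L .$$

*Proof.* Let $\mathcal O$ be the localization of $A$ at the elements without real zeros. Call a unit $\alpha\in\mathcal O$ a *factor of size* $l$ if $P^{\mathsf T}P=\alpha\cdot1$ for some $l\times l$ matrix $P$ over $\mathcal O$.

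Suppose $\alpha,\beta$ are factors of size $l$, with matrices $P,Q$, and $\alpha+\beta$ is a unit. Pfister's matrix
$$\begin{pmatrix}P&Q\\ Q&-\beta^{-1}QP^{\mathsf T}Q\end{pmatrix}$$
shows that $\alpha+\beta$ is a factor of size $2l$. If $N$ is a power of $4$ and $a\in\mathcal O^N$, each $1/N+a_j^2$ is a factor of size $2$. Adding these in pairs shows that $1+a\cdot a$ is a factor of size $2N$.

Now let $N$ be the least power of $4$ with $N\ge6n+9$. Choose a rational $c>0$ with $f_1=f-c^2>0$ on the real points. Proposition 5.1, applied to $A[T]/(T^2+f_1)$, gives
$$f_1\,(b\cdot b)=1+a\cdot a\qquad\text{with }a,b\in A^N.$$
Thus $b\cdot b$ is a unit of $\mathcal O$. Its inverse lies in $D_N(\mathcal O)$, and so $f_1\in D_{2N}(\mathcal O)$.

It follows that $f=c^2(1+f_1/c^2)$ is a factor of size $8N$. Clearing denominators gives $P^{\mathsf T}P=e^2f\cdot1$ over $A$. Apply $P$ to the terms of a sum of squares in blocks of $8N$. ∎

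## 6. Removing the denominators on a sphere

Let $A=\mathbb K[x_1,\dots,x_m]/(x_1^2+\dots+x_m^2-1)$ with $m\ge2$. This is a domain. Put $N=2m+5$. Write $\mathrm O_N$ for the group of matrices $U$ with $U^{\mathsf T}U=1$, and $\mathrm r_w$ for the reflection along a vector $w$.

We cancel denominators by taking commutators with matrices congruent to the identity. This device is familiar from the localization method of Suslin (1977).

### 6.1. Constructing orthogonal matrices with prescribed congruences

**Proposition 6.1.** *Let $\omega$ be a complex point and let $e\in A$ satisfy $e(\omega)\ne0$. For every $k\ge1$ there is $U\in\mathrm O_N(A)$ such that $U\equiv1\pmod{e^k}$ and $U(\omega)$ is not scalar.*

*Proof.* Call an element *good* if it does not vanish at $\omega$ and the conclusion holds for it. Nonzero constants are good.

*Step 1.* Let $h$ be good and let $b\in A$. Suppose that $V\in\mathrm O_N(A[1/h])$ is congruent to $1$ modulo $b$ and that $V(\omega)$ is not scalar. We show that, for every $k$, some matrix in $\mathrm O_N(A)$ is congruent to $1$ modulo $bh^k$ and is not scalar at $\omega$.

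Take $U\in\mathrm O_N(A)$ congruent to $1$ modulo a high power of $h$, with $U(\omega)$ not scalar. The identity
$$VUV^{-1}U^{-1}-1=\big((V-1)(U-1)-(U-1)(V-1)\big)V^{\mathsf T}U^{\mathsf T}$$
shows that the commutator has entries in $A$ and satisfies the congruence. This remains true when $U$ is conjugated by an element of $\mathrm{SO}_N(\mathbb Q)$.

Suppose that all these commutators were scalar at $\omega$. As $N$ is odd, they would equal $1$ there. By Zariski density, $V(\omega)$ would commute with every $\mathrm{SO}_N(\mathbb C)$-conjugate of $U(\omega)$. Up to sign, these conjugates generate the simple group $\mathrm{SO}_N(\mathbb C)$. So $V(\omega)$ would be scalar, a contradiction.

In particular, a product of good elements is good.

*Step 2.* Suppose that for each $k$ there are a good $h$ and a unit vector $w\in A[1/h]^N$ whose last coordinate $c$ is divisible by $e^k$, with $c(\omega)\notin\{0,\pm1\}$. Then $e$ is good.

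To see this, let $y$ be the last basis vector and put $V=(\mathrm r_w\mathrm r_y)^2$. The two reflections commute modulo $c$, so $V\equiv1\pmod{e^k}$. The matrix $V(\omega)$ has eigenvalue $1$, and its trace is $N-16c(\omega)^2(1-c(\omega)^2)\ne N$. So it is not scalar, and Step 1 applies.

*Step 3.* Put $t_l=\lambda x_l$, where $\lambda\in\mathbb Q^\times$ is chosen so that no $1+t_l^2$ vanishes at $\omega$. Since $1-x_l^2\in D_{m-1}(A)$, Lemma 2.2 gives
$$1-\epsilon^2(1+t_l^2)^{2k}\in D_{m+4}(A)$$
for small rational $\epsilon\neq0$. By Step 2, each $1+t_l^2$ is good. Hence so is $\Theta=\prod_l(1+t_l^2)$.

*Step 4.* We treat $e\in\mathbb K[x_1,\dots,x_j]$ by induction on $j$, the case $j=0$ being clear. Given $k$, choose $q$ so that
$$b=e^k\Big/\prod_{l\le j}(1+t_l^2)^q\in T_j(\mathbb K).$$
Apply Proposition 3.2(b) and map the resulting identity to $A[1/\Theta]$. For small $\epsilon\ne0$, the element $h(\epsilon)$ does not vanish at $\omega$. Its numerator $e'\in\mathbb K[x_1,\dots,x_{j-1}]$ is then good by induction, so $e'\Theta$ is good.

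We obtain a unit vector over $A[1/(e'\Theta)]$ with $2j+5\le N$ coordinates, the last of which is $\epsilon b$. Step 2 finishes the proof. ∎

The next proposition uses Eichler transformations to turn these matrices into an exact congruence.

**Proposition 6.2.** *If $e\in A$ has no real zeros, there is $v\in A$ such that $e$ divides $v+7$ and $1-v^2\in D_{O(m)}(A)$.*

*Proof.* Put $\bar A=A/eA$. Proposition 5.1 gives a vector $\iota\in A^{N'}$, with $N'=O(m)$, whose first coordinate is $1$ and which satisfies $\iota\cdot\iota\in eA$. For $z\in\bar A^N$, define an orthogonal transformation of $\bar A^{N'}\oplus\bar A^N$ by
$$\mathcal E(z)y=y+(y\cdot\iota)z-(y\cdot z)\iota-\tfrac12(z\cdot z)(y\cdot\iota)\iota .$$
Then $\mathcal E(z)\mathcal E(z')=\mathcal E(z+z')$. Also $U\mathcal E(z)U^{-1}=\mathcal E(Uz)$ for $U\in\mathrm O_N(A)$ acting on the second summand. Let $Z$ be the set of $z$ for which $\mathcal E(z)$ lifts to $\mathrm O_{N'+N}(A)$. It is an additive group stable under $\mathrm O_N(A)$.

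We first show that the additive span of $\mathrm O_N(A)$, which is a ring, is the full matrix ring. It contains twice each matrix unit, as a difference of signed permutation matrices. So it contains $4c$ times each matrix unit whenever $c$ is an entry of an orthogonal matrix. Every coordinate of a unit vector in $A^{N-1}$ is such an entry: use the reflection exchanging the vector with the last basis vector. These coordinates include all $x_j$ and all $c\in\mathbb K$ with $|c|<1$, which proves the assertion.

Consequently $Z=\mathfrak a\bar A^N$ for an ideal $\mathfrak a$ of $\bar A$. Let $\omega$ be a complex point of $\bar A$, and put $h=1+\iota\cdot\iota$, so that $h\equiv1\pmod e$. By Proposition 6.1 there is $U\in\mathrm O_N(A)$ with $U\equiv1\pmod{h^2}$ and $U(\omega)\ne1$.

For a basis vector $z$ of $A^N$, put $V=\mathrm r_z\mathrm r_{z+\iota}$. Its entries lie in $h^{-1}A$, and direct computation shows that it reduces to $\mathcal E(2z)$ modulo $e$. Thus $VUV^{-1}U^{-1}$ has entries in $A$ and reduces to $\mathcal E(2z-2Uz)$. So $\mathfrak a$ contains all entries of $1-U$, and $\omega$ is not a zero of $\mathfrak a$. By the Nullstellensatz, $\mathfrak a=\bar A$.

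In particular, $\mathcal E(4z)$ lifts to $\mathrm O_{N'+N}(A)$. Its top left entry is $1-8=-7$. Take $v$ to be the top left entry of the lift. The first column of the lift is a unit vector, so $1-v^2\in D_{N'+N-1}(A)$. ∎

### 6.2. Sums of squares on the sphere

**Theorem 6.3.** *Every $f\in A$ strictly positive on the real sphere lies in $D_{O(m)}(A)$.*

*Proof.* Write $f=f_+^2-f_-^2$ with $f_\pm=(f\pm1)/2$. Choose a rational $\kappa\in(0,1)$ such that $f_1=\kappa f_+^2-f_-^2$ is still positive on the sphere. By Proposition 5.2, $e^2f_1\in D_{O(m)}(A)$ for some $e$ without real zeros. Take $v$ from Proposition 6.2.

By the Weierstrass theorem, there is $\phi\in\mathbb Q[T]$ divisible by $T+7$ with $1<\phi^2<1/\kappa$ on $[-1,1]$. Now
$$f=\phi(v)^2f_1+\big(1-\kappa\phi(v)^2\big)f_+^2+\big(\phi(v)^2-1\big)f_-^2 .$$
The first term lies in $D_{O(m)}(A)$ because $e$ divides $\phi(v)$. The other two do so by Lemma 2.2, since $1-v^2\in D_{O(m)}(A)$. ∎

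## 7. Constructing certificates in the original generators

### 7.1. Compact algebraic sets

As in Berr and Wörmann (2001), we first certify one Archimedean polynomial with a denominator, and then remove that fixed denominator.

**Theorem 7.1.** *Let $A=\mathbb K[x_1,\dots,x_m]/(h_1,\dots,h_q)$ have a compact set $V$ of real points. Every $f\in A$ strictly positive on $V$ lies in $D_{O(m)}(A)$.*

*Proof.* After scaling the variables, we may assume that $g_0=1-\sum x_j^2$ is positive on $V$. Let $e$ be given by Proposition 5.2 for $g_0$.

Let $f_1\in A$ be any element positive on $V$. Adding a large multiple of $\sum h_j^2$ gives a representative that is positive on the closed unit ball. Apply Theorem 6.3 in $m+1$ variables and take the part that is even in $x_{m+1}$. This gives $f_1=\sigma+\sigma'g_0$ with $\sigma,\sigma'\in D_{O(m)}$. Hence
$$e^2f_1\in D_{O(m)}(A)\quad\text{for every $f_1$ positive on }V.\tag{3}$$

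By Proposition 5.1, there is $\beta\in D_{O(m)}(A)$ with $\beta\equiv-1\pmod{e^2}$. Choose a rational $\epsilon$ with $0<\epsilon e^2<1$ on $V$. With $f_\pm=(f\pm1)/2$, put
$$u=(1-\epsilon e^2)^{2k}(f_+^2+\beta f_-^2)\in D_{O(m)}(A).$$
Then $u\equiv f\pmod{e^2}$, and $u<f$ on $V$ for large $k$. So $f=u+e^2f_1$ with $f_1>0$ on $V$, and (3) applies. ∎

### 7.2. The certificates

*Proof of Theorem 1.1.* The certificate is built in four steps.

1. *Choose $g$ with $\mathrm S(g)$ bounded.* In case (i), take $g=g_1$. In case (ii), write $N-\|X\|^2=\rho_0+\sum\rho_ig_i$ with sums of squares $\rho_i$ over $\mathbb K$. Put $\tau_i=1+(1+\|X\|^2)^k\rho_i$. For large $k$, the polynomial
$$\sum\tau_ig_i\le\sum g_i+(1+\|X\|^2)^k(N-\|X\|^2)$$
is negative outside a ball. Apply Proposition 5.2 to each $\tau_i\ge1$, and let $e$ be the product of the resulting denominators. Take $g=e^2\sum\tau_ig_i$. Since $e$ has no real zeros, $\mathrm S(g)$ is bounded.

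2. *Apply Averkov's lemma.* Lemma 2.1 gives $q_i\in\mathbb K[X]$ such that $\tilde f=f-\sum q_i^2g_i$ is positive on $\mathrm S(g)$.

3. *Represent the remainder.* The algebra $\mathbb K[X,y]/(y^2-g)$ has a compact set of real points. By Theorem 7.1, $\tilde f=\sum_j(a_j+yb_j)^2$ in this algebra, with $O(n)$ terms and $a_j,b_j\in\mathbb K[X]$. Hence $\tilde f=\sigma_0+\sigma g$, where $\sigma_0=\sum a_j^2$ and $\sigma=\sum b_j^2$.

4. *Collect the multipliers.* In case (i), take $\sigma_1=q_1^2+\sigma$ and $\sigma_i=q_i^2$ for $i\ge2$. In case (ii), take $\sigma_i=q_i^2+e^2\tau_i\sigma$ for $i\ge1$. This is a sum of $O(n)$ squares by the choice of $e$. ∎

**Proposition 7.2.** *Let $n\ge2$ and $G=\{1-\|X\|^2\}$. In every certificate of $4-x_1^2$, even over $\mathbb R$, the multiplier $\sigma_0$ needs at least $n/2$ squares.*

*Proof.* If $\sigma_0=a_1^2+\dots+a_L^2$, then $\frac12(x_1,a_1,\dots,a_L)$ is a non-constant polynomial map $S^{n-1}\to S^L$. By Wood (1968), no such map exists if $L<2^j\le n-1$ for some $j$. So $L$ is at least the largest power of $2$ not exceeding $n-1$, and this power is at least $n/2$. ∎

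## 8. Future work

Three questions remain: (1) the best constants in Theorems 1.1 and 1.2, and in particular whether $3p(k)$ can be replaced by $p(k)$; (2) how large the degrees must be when only $O(n)$ squares are allowed, since the resolvent in Lemma 3.1 has exponential degree; (3) whether short rational certificates can be computed efficiently.
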